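# Instance-Optimal Aggregation Intervals for Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Client-edge-cloud Federated Learning trains a model with the HierFAVG algorithm, whose speed depends on two aggregation intervals. These are usually tuned through a worst-case upper bound, which need not describe the data at hand. We ask whether one choice of intervals, made without seeing the data, can be nearly the best on every dataset. For smooth convex losses with a common minimizer, it can. We determine the number of cloud rounds needed to halve the error, up to an absolute constant, on every instance. The result covers all intervals, all batch sizes and all step sizes up to the inverse smoothness constant, and it assumes no bound on gradient divergence. It follows that a schedule is within a constant factor of the best training time on all instances exactly when local computation, edge communication and cloud communication each take a constant share of its time. The results extend to deeper hierarchies, with constants polynomial in the depth.

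## I. Introduction

Federated Learning (FL) with Federated Averaging (FAVG) [1] alternates local gradient steps with model averaging. Liu, Zhang, Song and Letaief [2] placed edge servers between the clients and the cloud. In their HierFAVG algorithm, each edge server averages its clients every $\kappa_1$ steps, and the cloud averages the edges every $\kappa_1\kappa_2$ steps. From an upper bound on the deviation from centralized training, they drew two guidelines. First, for fixed $\kappa_1\kappa_2$, a smaller $\kappa_1$ is better. Second, when the edge datasets are identically distributed, $\kappa_2$ can be raised at little cost. They left the full characterization and optimization of the intervals open.

Later work sharpened the bounds. Wang et al. [3] showed that their bound for hierarchical stochastic gradient descent (SGD) lies between the corresponding bounds for two single-server systems. They assume bounded gradient divergence and step sizes $O(1/(\beta\kappa_1\kappa_2))$, where $\beta$ is the smoothness constant. In [4], the intervals are tuned by minimizing an upper bound for identically distributed data. For a single server, worst-case rates and time complexities have been studied in depth [5]–[8], including for models that fit all the data [6]. The lower bounds in this literature hold on specially constructed instances, so they do not compare two schedules on a given dataset.

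Descriptions valid on every instance are available when a round is a gradient step on some function. For centralized gradient descent, linear convergence is equivalent to quadratic growth [9]. For quadratic losses, FAVG descends an explicit surrogate [10]. With exact proximal solvers, the server descends an average of Moreau envelopes [11]. For general convex losses, however, a round of FAVG need not be a gradient step on any function [12].

This leaves three questions. What determines the speed of HierFAVG on a given instance? Do the two guidelines hold for the algorithm itself? Can the intervals be chosen well without looking at the data?

We answer them for smooth convex losses with a common minimizer. The round complexity is determined, within a factor of 72, by the growth of one explicit convex function. The first guideline therefore holds up to that factor. The second can fail by a factor of order $\min\{\kappa_2,1+\eta\beta\kappa_1\}$, where $\eta$ is the step size, and by no more. Finally, a rule that uses only the three latencies is within an absolute constant of the best schedule on every instance.

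The convex function in question is a penalized loss of the kind introduced for personalized FL by Hanzely and Richtárik [13] and extended to clusters in [14]. Those papers design algorithms to minimize it. We show that it governs unmodified HierFAVG from both sides.

## II. Federated Learning Systems

### A. Learning Problem

There are $N$ clients, with weights $p_i>0$ that sum to one. The local loss $F_i:\mathbb R^d\to\mathbb R$ is an average of finitely many sample losses, and the global loss is $F=\sum_i p_iF_i$.

**Assumption 1.** Every sample loss is convex and $\beta$-smooth. The set $S$ of points that minimize all sample losses is nonempty and is not all of $\mathbb R^d$. The step size satisfies $0<\eta\le1/\beta$.

This is the usual interpolation setting for over-parameterized models. The clients can still be very different, and each may have many minimizers far from $S$. We subtract constants so that every sample loss vanishes on $S$, and write $\operatorname{dist}(w)$ for the distance from $w$ to $S$.

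At each step, client $i$ uses the gradient of a mini-batch loss. This is an average of its sample losses, drawn independently of the past, with expectation $F_i$. Full gradients are a special case.

### B. Hierarchical FL

We allow $H\ge2$ layers of servers. They are described by nested partitions $\mathcal P_0,\dots,\mathcal P_H$ of the clients, where $\mathcal P_0$ consists of singletons and $\mathcal P_H$ has one cell. An *instance* consists of the losses, weights and partitions.

A *schedule* is a list of positive integers $\kappa_1,\dots,\kappa_H$. Put
$$\tau_0=1,\qquad \tau_j=\kappa_1\cdots\kappa_j,\qquad \tau=\tau_H,\qquad n_j=\tau/\tau_j .$$
Layer $j$ aggregates every $\tau_j$ steps. A cloud round thus contains $n_0$ local steps and $n_j$ aggregations at layer $j$. The client-edge-cloud system is the case $H=2$, and it reduces to FAVG when $\kappa_2=1$.

A *configuration* $U=(u_1,\dots,u_N)$ assigns a model to each client. We use the inner product $\langle U,V\rangle=\sum_ip_i\langle u_i,v_i\rangle$ and identify a single model with the constant configuration.

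Let $\Pi_j$ replace each $u_i$ by the weighted mean over its cell of $\mathcal P_j$, and write $\bar u=\Pi_HU$. The maps $D_j=\Pi_{j-1}-\Pi_j$, for $1\le j\le H$, are mutually orthogonal projections.

A cloud round from $w$ starts at $X_0=w$ and computes, for $t=1,\dots,\tau$,
$$Y_t=X_{t-1}-\eta G_t,\qquad X_t=\Pi_{j(t)}Y_t .$$
Here $G_t$ collects the mini-batch gradients at $X_{t-1}$, and $j(t)$ is the largest $j$ such that $\tau_j$ divides $t$. The round outputs $w^+=X_\tau$. We write $w_n$ for the cloud model after $n$ rounds.

## III. Convergence Analysis of HierFAVG

This section proves matching upper and lower bounds on the number of cloud rounds. Throughout,
$$C=(H+1)(H+2),$$
so $C=12$ for the client-edge-cloud system.

### A. Definitions

Fix a radius $R\in(0,\infty]$ for the initial models.

**Definition 1 (Halving Number).** $B$ is the least $n\ge1$ such that
$$\mathbb E\operatorname{dist}(w_n)^2\le\tfrac14\operatorname{dist}(w_0)^2\quad\text{whenever }\operatorname{dist}(w_0)\le R .$$
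If there is no such $n$, then $B=\infty$.

**Definition 2 (Penalized Loss).** For a configuration $U$, let
$$\Phi(U)=2\eta\sum_ip_iF_i(u_i),\qquad \Lambda(U)=n_0\Phi(U)+\sum_{j=1}^Hn_j\|D_jU\|^2 .$$
Define
$$\lambda=\inf_{0<\operatorname{dist}(\bar u)\le R}\frac{\Lambda(U)}{\operatorname{dist}(\bar u)^2},\qquad \Gamma=\max\Big\{1,\frac1{4\lambda}\Big\}\in[1,\infty].$$

For $H=2$, let $u^{\ell(i)}$ be the mean over the edge that contains client $i$. Then
$$\Lambda(U)=\sum_ip_i\Big[2\eta\kappa_1\kappa_2F_i(u_i)+\kappa_2\|u_i-u^{\ell(i)}\|^2+\|u^{\ell(i)}-\bar u\|^2\Big].$$
The three terms are weighted by the numbers of local steps, edge aggregations and cloud aggregations in a round.

We will show that $B$ and $\Gamma$ agree up to a constant. In one direction, a configuration with small $\Lambda$ holds the algorithm near its mean. In the other, a round that makes little progress must pass through configurations with small $\Lambda$.

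### B. Convergence

We begin with elementary estimates. Let $\mathbb E_t$ denote expectation conditional on the first $t-1$ steps.

**Lemma 1.** *Let $U$ be determined by the first $t-1$ steps, and let $w^*\in S$. Then*
$$\mathbb E_t\|Y_t-U\|^2\le\|X_{t-1}-U\|^2+\Phi(U),\tag{1}$$
$$\mathbb E_t\|Y_t-w^*\|^2\le\|X_{t-1}-w^*\|^2-\Phi(X_{t-1}),\tag{2}$$
*and $\|X_t-w^*\|$ is nonincreasing along every sample path. Moreover, for all configurations $U,Y$, all $0\le j\le H$ and all $c>0$,*
$$\|\Pi_jY-U\|^2=\|Y-U\|^2+\sum_{m=1}^j\big(2\langle D_mY,D_mU\rangle-\|D_mY\|^2\big),\tag{3}$$
$$c\,\Phi(Y)\le(1+\eta\beta c)\big(c\,\Phi(U)+\|U-Y\|^2\big).\tag{4}$$

*Proof.* Let $f$ be a mini-batch loss and $g=\nabla f(x)$. Smoothness and $f\ge0$ give $\|g\|^2\le2\beta f(x)$. By convexity,
$$\|x-\eta g-u\|^2\le\|x-u\|^2+2\eta f(u)-2\eta(1-\eta\beta)f(x).$$
Dropping the last term, summing over clients and taking expectations gives (1).

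Smooth convex functions satisfy [15, Thm. 2.1.5]
$$f(y)\ge f(x)+\langle g,y-x\rangle+\|\nabla f(y)-g\|^2/(2\beta).$$
Taking $y=w^*$ and using $\eta\le1/\beta$ gives
$$\|x-\eta g-w^*\|^2\le\|x-w^*\|^2-2\eta f(x).$$
This proves (2). It also proves the pathwise claim, since each $\Pi_j$ is an orthogonal projection that fixes $w^*$.

For (3), note that $\Pi_j$ sets the components $D_1Y,\dots,D_jY$ to zero and leaves the rest unchanged.

For (4), smoothness and $\|\nabla F_i\|^2\le2\beta F_i$ give
$$\sqrt{2\eta cF_i(y)}\le\sqrt{2\eta cF_i(u)}+\sqrt{\eta\beta c}\,\|y-u\| .$$
Square this, apply the Cauchy–Schwarz inequality, and sum over clients. ∎

**Lemma 2.** *For every fixed configuration $U$ and every $n$,*
$$\mathbb E\|w_n-\bar u\|^2\le\|w_0-\bar u\|^2+n\Lambda(U).$$

*Proof.* The $m$-th summand in (3) is at most $\|D_mU\|^2$. Summing (1) and (3) over a round therefore gives $\mathbb E\|w^+-U\|^2\le\|w-U\|^2+\Lambda(U)$. Every single model $v$ satisfies $\|v-U\|^2=\|v-\bar u\|^2+\|U-\bar u\|^2$. Cancel the last term on both sides and iterate. ∎

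The next lemma is the main step. It bounds the disagreement inside a round by the progress of that round, with no dependence on the length of the round. The device of using an earlier iterate as the comparison point comes from last-iterate analyses of SGD [16].

**Lemma 3.** *Consider one round from $w$, and let $\mathcal E=\operatorname{dist}(w)^2-\mathbb E\operatorname{dist}(w^+)^2$. Then*
$$\frac1\tau\sum_{s=0}^{\tau-1}\mathbb E\Lambda(X_s)\le\frac C2\,\mathcal E,\qquad \frac1\tau\sum_{s=0}^{\tau-1}\mathbb E\|X_\tau-X_s\|^2\le(H+1)\,\mathcal E.\tag{5}$$

*Proof.* Define nonnegative numbers $v_0$, and $v_j,a_j$ for $1\le j\le H$, by
$$v_0^2=\sum_{s=0}^{\tau-1}\mathbb E\Phi(X_s),\qquad v_j^2=\sum_{\substack{1\le t\le\tau\\ \tau_j\mid t}}\mathbb E\|D_jY_t\|^2,\qquad a_j^2=\frac1{\tau_j}\sum_{s=0}^{\tau-1}\mathbb E\|D_jX_s\|^2 .$$
Thus $v_j$ measures the disagreement at layer $j$ just before its aggregations, while $a_j$ measures it at all times.

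Let $w^*$ be the point of $S$ nearest to $w$. Since $D_mw^*=0$, summing (2) and (3) over the round gives
$$v_0^2+v_1^2+\dots+v_H^2\le\mathcal E.\tag{6}$$

Fix $j\ge1$. For $0\le s<\tau$, let $b=b(s)$ be the least multiple of $\tau_j$ that exceeds $s$. Define $M_j\ge0$ by
$$M_j^2=\frac1{\tau_j}\sum_{s=0}^{\tau-1}\mathbb E\|\Pi_jY_{b(s)}-X_s\|^2 .$$
Since $D_j\Pi_j=0$, we have $a_j\le M_j$.

Strictly between times $s$ and $b$, only layers below $j$ aggregate. Apply (1) and (3) with $U=X_s$ at steps $s+1,\dots,b$, using $\Pi_j$ at the last step. This gives
$$\mathbb E\|\Pi_jY_b-X_s\|^2\le\tau_j\,\mathbb E\Phi(X_s)+\sum_{m=1}^j\ \sum_{\substack{s<t\le b\\ \tau_m\mid t}}\mathbb E\big[2\langle D_mY_t,D_mX_s\rangle-\|D_mY_t\|^2\big].$$
For any $\theta_m\in(0,1]$, the expression in brackets is at most
$$\theta_m\|D_mX_s\|^2+(\theta_m^{-1}-1)\|D_mY_t\|^2 .$$
This bound is nonnegative, so we may extend the inner sum to the whole block $b-\tau_j<t\le b$. The block contains $\tau_j/\tau_m$ multiples of $\tau_m$, and it arises from $\tau_j$ values of $s$. Summing over $s$ and dividing by $\tau_j$ yields
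$$a_j^2\le M_j^2\le v_0^2+\sum_{m=1}^j\big[\theta_ma_m^2+(\theta_m^{-1}-1)v_m^2\big].\tag{7}$$

Put $\sigma_j=v_0+\dots+v_j$. We claim that
$$a_j\le M_j\le\sigma_j\qquad(1\le j\le H).\tag{8}$$
Inequality (7) remains true when the $v_m$ are increased. We may therefore assume that they are all positive and pass to a limit afterwards.

Choose $\theta_m=v_m/\sigma_m$, so that the $m$-th bracket in (7) equals $v_ma_m^2/\sigma_m+\sigma_{m-1}v_m$. If $a_m\le\sigma_m$, this is at most $\sigma_m^2-\sigma_{m-1}^2$. Assuming (8) for the layers below $j$, we obtain
$$a_j^2\le\sigma_{j-1}^2+\frac{v_j}{\sigma_j}a_j^2+\sigma_{j-1}v_j,\qquad\text{that is,}\qquad\frac{\sigma_{j-1}}{\sigma_j}a_j^2\le\sigma_{j-1}\sigma_j .$$
Hence $a_j\le\sigma_j$. Substituting this back into (7) gives $M_j\le\sigma_j$, which proves (8).

By (6) and the Cauchy–Schwarz inequality, $\sigma_j^2\le(j+1)\mathcal E$. The first average in (5) equals $v_0^2+\sum_{j=1}^Ha_j^2$, which is at most $\sum_{j=0}^H(j+1)\mathcal E=C\mathcal E/2$. The second equals $M_H^2$, which is at most $(H+1)\mathcal E$. ∎

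The two lemmas determine the round complexity.

**Theorem 1.** *Under Assumption 1, for every instance, schedule and mini-batch rule,*
$$\Gamma\le B\le6C\,\Gamma .$$
*In particular, $\Gamma\le B\le72\,\Gamma$ for the client-edge-cloud system. Moreover, whenever $\operatorname{dist}(w_0)\le R$,*
$$\mathbb E\operatorname{dist}(w_n)^2\le\Big(1-\frac1{4C\Gamma}\Big)^n\operatorname{dist}(w_0)^2.\tag{9}$$

*Proof.* For the lower bound, assume $B<\infty$. Take any $U$ with $0<\operatorname{dist}(\bar u)\le R$ and start at $w_0=\bar u$. We have $\operatorname{dist}(\bar u)\le\operatorname{dist}(w_B)+\|w_B-\bar u\|$. Lemma 2 and Minkowski's inequality give
$$\operatorname{dist}(\bar u)\le\tfrac12\operatorname{dist}(\bar u)+\sqrt{B\Lambda(U)} .$$
Hence $4B\lambda\ge1$, and so $B\ge\Gamma$.

For the upper bound, assume $\Gamma<\infty$ and consider a round from $w$ with $\operatorname{dist}(w)\le R$. By the pathwise claim in Lemma 1, every mean $\bar x_s=\Pi_HX_s$ stays within distance $R$ of $S$. Thus $\operatorname{dist}(\bar x_s)^2\le4\Gamma\Lambda(X_s)$, and
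$$\operatorname{dist}(w^+)\le2\sqrt{\Gamma\Lambda(X_s)}+\|X_\tau-X_s\|.\tag{10}$$
Take root mean squares over the mini-batches and a uniformly chosen $s\in\{0,\dots,\tau-1\}$. By (5),
$$\mathbb E\operatorname{dist}(w^+)^2\le\big(\sqrt{2C\Gamma}+\sqrt{H+1}\big)^2\mathcal E\le(4C\Gamma-1)\,\mathcal E.\tag{11}$$
The last step uses $H+1\le C\Gamma/4$, $(\sqrt2+\frac12)^2<3.7$ and $C\Gamma\ge12$.

Rearranging (11) and iterating gives (9). When $\Gamma=\infty$, (9) follows from (6). Finally, $B\le\lceil4C\Gamma\ln4\rceil\le6C\Gamma$. ∎

**Remark 1.** Suppose that $F(w)\ge\frac\mu2\operatorname{dist}(w)^2$. Since $\Lambda(U)\ge\tau\Phi(U)+\|U-\bar u\|^2$, inequality (4) gives
$$\lambda\ge\frac{\eta\mu\tau}{1+\eta\beta\tau}.$$
For fixed $H$, this recovers the familiar worst-case count $B=O(\beta/\mu)$ for every $\eta\in[1/(\beta\tau),1/\beta]$. Theorem 1 also tells how much better than this each instance is.

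Without quadratic growth, $\Gamma$ and $B$ are both infinite. The next theorem covers that case. Let $R<\infty$, and define $\Gamma_\varepsilon$ like $\Gamma$, with the infimum restricted to $\varepsilon\le\operatorname{dist}(\bar u)\le R$. Let $B_\varepsilon$ be the least $n\ge1$ such that $\mathbb E\operatorname{dist}(w_n)^2\le\varepsilon^2$ whenever $\operatorname{dist}(w_0)\le R$.

**Theorem 2.** *Under Assumption 1, for $0<\varepsilon\le R/2$,*
$$\Gamma_{2\varepsilon}\le B_\varepsilon\le\big\lceil32C\,\Gamma_{\varepsilon/2}\ln(R/\varepsilon)\big\rceil .$$

*Proof.* The lower bound is proved as in Theorem 1, since $\varepsilon\le\frac12\operatorname{dist}(\bar u)$ for the configurations that define $\Gamma_{2\varepsilon}$.

For the upper bound, put $K=C\Gamma_{\varepsilon/2}$ and $e_n^2=\mathbb E\operatorname{dist}(w_n)^2$. Inequality (10) holds with $\Gamma_{\varepsilon/2}$ in place of $\Gamma$ once $\varepsilon/2$ is added on the right. Averaging (5) over $w_n$ and arguing as in (11), we get
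$$e_{n+1}\le\varepsilon/2+\sqrt{(4K-1)(e_n^2-e_{n+1}^2)} .$$
If $e_{n+1}>\varepsilon$, this gives $e_{n+1}^2\le(1-\frac1{16K})e_n^2$. The sequence $e_n$ is nonincreasing. So $e_n>\varepsilon$ implies $\varepsilon^2<R^2\exp(-n/(16K))$, that is, $n<32K\ln(R/\varepsilon)$. ∎

Since $\Lambda$ is linear in $n_0,\dots,n_H$, different schedules are now easy to compare.

**Corollary 1.** *Consider two runs on the same instance, the second marked by primes, with step sizes $\eta'\le\eta\le1/\beta$ and arbitrary mini-batch rules. Suppose that $n_j\ge\alpha n_j'$ for some $\alpha>0$ and all $0\le j\le H$. Then*
$$B\le\frac{6C}\alpha B' .$$
*If $R<\infty$ and $0<\varepsilon\le R/8$, then also $B_{4\varepsilon}\le(32C/\alpha)\ln(R/\varepsilon)\,B'_\varepsilon$.*

*Proof.* The case $j=H$ shows that $\alpha\le1$. Since $\Lambda\ge\alpha\Lambda'$, we have $\Gamma\le\Gamma'/\alpha$ and $\Gamma_{2\varepsilon}\le\Gamma'_{2\varepsilon}/\alpha$. Apply Theorems 1 and 2. ∎

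## IV. Choice of the Aggregation Intervals

We now examine the two guidelines of [2], and then minimize the training time. Assumption 1 remains in force, except in Remark 3.

### A. Settings

A local step takes time $T_0$, and an aggregation at layer $j$ takes time $T_j$, where $0<T_0\le T_1\le\dots\le T_H$. The duration of a cloud round, the time shares and the smallest share are
$$W=\sum_{j=0}^Hn_jT_j,\qquad\varphi_j=\frac{n_jT_j}W,\qquad\varphi=\min_j\varphi_j .$$
The time needed to halve the error is $\mathcal T=WB$. Let $\mathcal T^*$ be its infimum on the given instance over all schedules, all mini-batch rules and all step sizes up to $\eta$.

Our hard instances use the following vectors in $\mathbb R^2$, where $0<\theta\le\pi/4$:
$$z_\pm=(\sin\theta,\pm\cos\theta),\qquad y_\pm=(1,\mp\tan\theta).$$
They satisfy $\langle z_\pm,y_\pm\rangle=0$ and $\langle z_\pm,y_\mp\rangle=2\sin\theta$. Also $\tan^2\theta\le2\sin^2\theta$, and
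$$\tfrac12\big(\langle z_+,w\rangle^2+\langle z_-,w\rangle^2\big)\ge\sin^2\theta\,\|w\|^2.\tag{12}$$
In these instances the losses are quadratic forms and $S=\{0\}$, so $\lambda$ does not depend on $R$.

### B. Results

The first guideline holds on every instance up to a constant. Let $H=2$, fix $\kappa_1\kappa_2$, and raise the number of edge aggregations per round from $\kappa_2'$ to $\kappa_2$. Applying Corollary 1 in both directions gives
$$\frac{\kappa_2'}{72\,\kappa_2}B'\le B\le72B'.\tag{13}$$

**Remark 2.** The contraction per round is not exactly monotone. Take $d=\beta=\eta=R=1$ and full gradients. Give each edge two equally weighted clients, where $F_1'(w)$ is $w$ clipped to $[-\frac12,\frac12]$ and $F_2'(w)=w/4$. From $w=1$, the schedule $(\kappa_1,\kappa_2)=(2,1)$ outputs $18/64$, whereas $(1,2)$ outputs $19/64$. Both round maps are odd, and they are nonnegative and convex on $[0,1]$. These numbers are therefore their worst contraction factors.

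**Remark 3.** Without a common minimizer, no constant works in (13). Take $d=\beta=\eta=1$ and $0<\mu<1$. Let $[w]$ denote $w$ clipped to $[-1,1]$, and let $F'(w)=w-(1-\mu)[w]$. Give each edge two equally weighted clients with losses $F(w)\pm2w$.

A local step maps $w$ to $(1-\mu)[w]\mp2$, so two steps lead to $\mp(3-\mu)$ from any start. The schedule $(2,1)$ therefore reaches the minimizer $0$ of $F$ in one round. The schedule $(1,2)$ multiplies each $w\in[-1,1]$ by $(1-\mu)^2$, and needs $\Omega(1/\mu)$ rounds to halve the error.

The second guideline concerns *edge-IID* instances, those whose edge-cloud gradient divergence $\Delta$ of [2] is zero. With our normalization, this means that the weighted mean loss of every edge equals $F$.

**Theorem 3.** *Let $H=2$, fix $\eta$ and $\kappa_1$, and regard $\lambda$ as a function of $\kappa_2$. Put $r=\eta\beta\kappa_1$ and $m=\min\{\kappa_2,1+r\}$. Every edge-IID instance satisfies*
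$$\frac{\kappa_2}m\lambda(1)\le\lambda(\kappa_2)\le\kappa_2\lambda(1).$$
*If $r\ge3$, there are edge-IID instances with $0<\lambda(\kappa_2)\le68\,\frac{\kappa_2}m\lambda(1)$ and with $\lambda(\kappa_2)$ arbitrarily small.*

*Proof.* Write
$$\Lambda_{\kappa_2}(U)=\kappa_2\big(\kappa_1\Phi(U)+\|D_1U\|^2\big)+\|D_2U\|^2 .$$
Then $\Lambda_1\le\Lambda_{\kappa_2}\le\kappa_2\Lambda_1$. On an edge-IID instance, convexity of $F$ gives $\Phi(\Pi_1U)\ge\Phi(\bar u)$. By (4),
$$\Lambda_{\kappa_2}(U)\ge\frac{\kappa_2}{1+r}\,\kappa_1\Phi(\Pi_1U)\ge\frac{\kappa_2}{1+r}\Lambda_1(\bar u).$$
Together, these inequalities prove the first claim.

For the second, put $q=1/(r-1)$, so that $q\le2/(1+r)\le2/m$. Take two edges of equal weight, labelled $+$ and $-$. Edge $\pm$ has two clients, with relative weights $1-q$ and $q$ and respective losses
$$\frac{\langle z_\pm,w\rangle^2}{2\eta\kappa_1}\qquad\text{and}\qquad\frac{\langle z_\pm,w\rangle^2+q^{-1}\langle z_\mp,w\rangle^2}{2\eta\kappa_1}.$$
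These losses are $\beta$-smooth, and the two edges have the same mean loss.

For a unit vector $z$, we have $\langle z,u\rangle^2+\|u-\bar u\|^2\ge\frac12\langle z,\bar u\rangle^2$. Summing over clients and using (12) gives $\lambda(1)\ge\frac12\sin^2\theta$.

Now place the first client of edge $\pm$ at $y_\pm$ and the second at $y_\mp$. Then $\bar u=(1,0)$, and
$$\kappa_1\Phi(U)=4q\sin^2\theta,\qquad\|D_1U\|^2\le4q\tan^2\theta,\qquad\|D_2U\|^2\le\tan^2\theta .$$
Hence
$$\lambda(\kappa_2)\le(8q\kappa_2+1)\tan^2\theta\le34\,\frac{\kappa_2}m\sin^2\theta .$$
Taking $\theta$ small completes the proof. ∎

**Remark 4.** When $\lambda(\kappa_2)\le\frac14$, halving the error takes $\Theta(\kappa_1\kappa_2/\lambda(\kappa_2))$ local steps. On edge-IID data, making cloud aggregation $\kappa_2$ times rarer therefore multiplies this count by $\Theta(m)$ in the worst case. The second guideline is valid when $\eta\beta\kappa_1=O(1)$. With longer local runs, it also matters how each edge's data are divided among its clients.

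We turn to the training time. Define the *balanced schedule* recursively by
$$\kappa_j=\Big\lceil\frac{T_j}{\tau_{j-1}T_0}\Big\rceil,\qquad j=1,\dots,H.\tag{14}$$
For $H=2$, this is $\kappa_1=\lceil T_1/T_0\rceil$ and $\kappa_2=\lceil T_2/(\kappa_1T_0)\rceil$.

**Theorem 4.**

1. *Every schedule satisfies $\mathcal T\le(6C/\varphi)\,\mathcal T^*$ on every instance.*
2. *The balanced schedule has $\varphi>1/(2H+1)$. For the client-edge-cloud system, it therefore satisfies $\mathcal T\le360\,\mathcal T^*$ on every instance.*
3. *Let $\eta=1/\beta$. For every schedule, there is an instance with $\mathcal T^*<\infty$ and*
$$\mathcal T\ge\frac{\mathcal T^*}{24C(2H+1)\,\varphi}.$$

*Thus, for fixed $H$ and $\eta=1/\beta$, the worst ratio $\mathcal T/\mathcal T^*$ of a schedule is $\Theta(1/\varphi)$.*

*Proof.* 1) Mark a competing run by primes. Since $n_j'T_j\le W'$,
$$n_j=\frac{\varphi_jW}{T_j}\ge\frac{\varphi W}{W'}\,n_j'\qquad(0\le j\le H).$$
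Corollary 1 with $\alpha=\varphi W/W'$ gives $WB\le(6C/\varphi)W'B'$.

2) We show by induction that $T_j\le\tau_jT_0<2T_j$. This is clear for $j=0$, and the left inequality follows from (14). If $\kappa_j=1$, then $\tau_jT_0<2T_{j-1}\le2T_j$. Otherwise, the right inequality follows from $\lceil x\rceil<2x$ for $x>1$.

Consequently, each of the $H+1$ numbers $n_jT_j$ lies in $(\tau T_0/2,\tau T_0]$. Each share thus exceeds $\frac{1/2}{1/2+H}=\frac1{2H+1}$.

3) Choose $j$ with $\varphi_j=\varphi$. Take $2^H$ equally weighted clients, with the partitions given by a complete binary tree. We construct losses for which every schedule satisfies
$$\tfrac12n_j\sin^2\theta\le\lambda\le2n_j\sin^2\theta.\tag{15}$$

If $j=0$, give every client the loss $\frac\beta2\sin^2\theta\,\|w\|^2$. Then $\lambda=n_0\sin^2\theta$.

If $j\ge1$, each cell of $\mathcal P_j$ consists of two cells of $\mathcal P_{j-1}$. Give the clients of one the loss $\frac\beta2\langle z_+,w\rangle^2$, and those of the other the loss $\frac\beta2\langle z_-,w\rangle^2$. Placing them at $y_+$ and $y_-$ respectively gives $\bar u=(1,0)$ and $\Lambda(U)=n_j\tan^2\theta$. Conversely, since $n_0\ge\dots\ge n_j$, inequalities (4) and (12) show that every $U$ satisfies
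$$\Lambda(U)\ge n_j\big(\Phi(U)+\|U-\Pi_jU\|^2\big)\ge\tfrac12n_j\Phi(\Pi_jU)\ge\tfrac12n_j\sin^2\theta\,\|\bar u\|^2 .$$
This proves (15).

Mark the balanced schedule by primes, and take $\theta$ so small that $\lambda'\le\frac14$. Theorem 1 and part 2 give
$$\mathcal T\ge\frac W{4\lambda}\ge\frac{T_j}{8\varphi\sin^2\theta},\qquad\mathcal T^*\le\frac{6CW'}{4\lambda'}\le\frac{3C(2H+1)T_j}{\sin^2\theta}.$$
Dividing the two bounds proves the claim. ∎

**Remark 5.** The second part of Corollary 1 gives a version that needs no quadratic growth. Suppose that some schedule guarantees accuracy $\varepsilon\le R/8$ within a given time. Then the balanced schedule guarantees accuracy $4\varepsilon$ within $32C(2H+1)\ln(R/\varepsilon)$ times that time.

**Remark 6.** For the latencies used in [2], rule (14) gives $(\kappa_1,\kappa_2)=(6,9)$ on MNIST and $(9,10)$ on CIFAR-10. The fastest of the four schedules timed there on each dataset were $(6,10)$ and $(5,10)$. Those experiments use non-convex models, so they lie outside Theorem 4.

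## V. Conclusions

For smooth convex losses with a common minimizer, the round complexity of HierFAVG on each instance is determined up to a constant by the growth of a penalized loss. That loss is linear in the numbers of local steps, edge aggregations and cloud aggregations. This confirms the first guideline of [2] up to a constant and identifies the range in which the second holds. It also shows that giving the three activities equal time is within a constant of optimal on every instance.

The guarantees are worst-case over the initial model, and the constants have not been optimized. Remark 3 shows that the common minimizer cannot be dropped. Whether the factor of order $H^2$ in Theorem 1 can be replaced by a constant independent of the depth remains open.
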